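# Quadratic Queries over $\mathbb F_2$ and Number-on-Forehead Protocols for XOR-Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Parities characterize deterministic two-party protocols for XOR-functions $f(x+y)$. We show that quadratic polynomials do the same for three players in the number-on-forehead model. For every total $f:\mathbb F_2^n\to\{0,1\}$, the deterministic number-on-forehead complexity of $f(x+y+z)$ is polynomially equivalent to the depth of the best decision tree for $f$ that queries polynomials of degree at most two. Under the uniform distribution, a protocol with cost $c$ and error $\delta$ yields such a tree with depth $\mathrm{poly}(c/\epsilon)$ and error $\delta+\epsilon$. Neither bound depends on $n$, and the protocols may use any number of rounds. In particular, every $f$ of $\mathbb F_2$-degree $d$ requires $d^{\Omega(1)}$ deterministic communication.

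The main tool is a quadratic analog of Sanders' theorem on sumsets. If $(x,y,z)$ is uniform on a cylinder intersection of density $2^{-d}$, then $x+y+z$ is $\epsilon$-close to a mixture of uniform distributions on varieties cut out by $\mathrm{poly}(d/\epsilon)$ quadratic equations.

## 1 Introduction

Linear sketches over $\mathbb F_2$ are the natural way to compute on data that is split additively. Each party evaluates the chosen parities on its own share, and the answers add up. Kannan, Mossel, Sanyal and Yaroslavtsev [KMSY18] asked when communicating parties can do essentially nothing better. Whenever this is so, a lower bound against arbitrary protocols reduces to an algebraic question about one function.

In this paper we ask what replaces parities when the views of the parties overlap. We work in the number-on-forehead model of [CFL83].

**Definition 1.1 (Three-party XOR-function).** For $f:\mathbb F_2^n\to\{0,1\}$ let $f^+(x,y,z)=f(x+y+z)$. Three players see $(y,z)$, $(x,z)$ and $(x,y)$ respectively, and write bits on a shared board until the board determines the output. We write $D^{\mathrm{nof}}(f^+)$ for the least worst-case number of bits in a deterministic protocol computing $f^+$.

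Overlapping views are more powerful than disjoint ones. If $q$ is quadratic, every monomial of $q(x+y+z)$ misses one of the three inputs, so the players can evaluate it with three bits [HG91]. This suggests an adaptive, quadratic version of sketching.

**Definition 1.2 (Quadratic decision tree).** A quadratic decision tree is a binary decision tree whose nodes query polynomials of degree at most two over $\mathbb F_2$. We write $D^{\mathrm{quad}}(f)$ for the least depth of such a tree computing $f$.

Thus $D^{\mathrm{nof}}(f^+)\le 3D^{\mathrm{quad}}(f)$. Our main result is the converse, up to a polynomial.

**Theorem 1.3.** There is an absolute constant $\kappa$ such that for every $n$ and every $f:\mathbb F_2^n\to\{0,1\}$,
$$D^{\mathrm{quad}}(f)\le \big(D^{\mathrm{nof}}(f^+)+2\big)^{\kappa}.$$

The same holds on average, with almost no loss in the error.

**Theorem 1.4.** Suppose a number-on-forehead protocol of cost $c\ge1$, possibly randomized, computes $f^+$ with error $\delta$ on uniform $(x,y,z)$. Then for every $\epsilon\in(0,1/2)$, some quadratic decision tree of depth $\mathrm{poly}(c/\epsilon)$ computes $f$ with error at most $\delta+\epsilon$ on uniform inputs.

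Both theorems rest on a statement in additive combinatorics. A *cylinder intersection* is a set with indicator $a(y,z)\,b(x,z)\,c_0(x,y)$, where the three factors are Boolean.

**Theorem 1.5.** Let $d\ge1$ and $\epsilon\in(0,1/2)$. Let $(x,y,z)$ be uniform on a cylinder intersection in $(\mathbb F_2^n)^3$ of density at least $2^{-d}$. Then the law of $x+y+z$ is within total variation distance $\epsilon$ of a mixture of uniform distributions, each on the common zero set of $\mathrm{poly}(d/\epsilon)$ polynomials of degree at most two.

We do not optimize exponents. Our results concern three players, and they make no claim about worst-case randomized complexity.

### Previous work and our results

**Players with disjoint views.** For two players, deterministic one-way communication equals Fourier dimension [MO09]. Under the uniform distribution it is governed by approximate Fourier dimension [KMSY18]. Hatami, Hosseini and Lovett [HHL18] proved that deterministic two-way communication is polynomially equivalent to parity decision tree depth. Linear sketches are also optimal for one-way protocols with $\Omega(n)$ players [HLY19]. Theorem 1.3 is the number-on-forehead analog of [HHL18]. The proof there relies on the rank of the communication matrix, which has no useful counterpart here.

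**Corners and $\mathbb F_2$-degree.** When $f$ is the indicator of a point, $f^+$ is the problem of deciding whether $x+y+z=0$. A polynomial lower bound for it follows from the corners theorem of Jaber, Liu, Lovett, Ostuni and Sawhney [JLLOS25]. We use that bound as an ingredient and extend it to every function of polynomially large $\mathbb F_2$-degree (Corollary 6.1).

**Sumsets.** Sanders [San12], using almost-periodicity [CS10], showed that the sum of two dense sets contains most of an affine subspace of polylogarithmic codimension. See [HKL26, Fei26] for recent improvements. Theorem 1.5 is a quadratic analog, and it gives a quadratic Bogolyubov lemma with polylogarithmic codimension (Corollary 6.2). A related quadratic Bogolyubov theorem, with codimension bounded in terms of the density, appears in [QB26].

**Techniques.** From a cylinder intersection on which a test function $g$ is large, we extract a subspace on which a product of many shifts of $g$ is large. We then vary a single shift and show that the subspace depends on it through a few quadratics. The graph argument in Lemma 3.2 adapts the spreadness and positivity methods of [KM23, KLM24, AFKLM24]. The linearization follows Gowers [Gow98], and a similar use of Sanders' theorem in fibers appears in [HL19]. To build a tree we use a block sensitivity argument in the style of [Nis91].

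For deterministic protocols these steps must be iterated polynomially many times. This is possible because the number of *new* quadratics in a step does not depend on how many have already been queried.

**Other previous work.** Simultaneous protocols for XOR-functions in this model were studied in [BGKL03]. Lifting theorems for one-way number-on-forehead protocols, with other gadgets, appear in [YZ25, Wan26]. We know of no earlier characterization of unrestricted three-party protocols for XOR-functions.

**Organization.** Section 2 collects the background. Sections 3, 4 and 5 prove Theorems 1.5, 1.4 and 1.3, in that order. Section 6 gives applications.

## 2 Preliminaries

Let $G=\mathbb F_2^n$. The notation $\mathrm{poly}(\cdot)$ hides a fixed polynomial, independent of $n$. We write $\mathbb E_Sg$ for the average of $g$ over $S$. We write $\mathbb E\,g(A+B)$ for the average of $g(u+v)$ over independent uniform $u\in A$ and $v\in B$, and similarly for more summands. For an affine subspace $U$, let $\vec U$ be its direction and let $U^\perp$ be the space of linear forms constant on it.

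### 2.1 Communication complexity

A deterministic protocol of cost $c$ partitions $G^3$ into at most $2^c$ cylinder intersections, on each of which its output is constant.

**Fact 2.1 ([She14]).** Let $u,v,w\in\{0,1\}^N$ be on the players' foreheads, with the promise that $u_i=v_i=w_i=1$ for at most one $i$. Deciding whether such an $i$ exists requires $\Omega(\sqrt N)$ bits of randomized communication.

**Fact 2.2 ([JLLOS25]).** A subset of $\mathbb F_2^r\times\mathbb F_2^r$ containing no corner $(x,y),(x+h,y),(x,y+h)$ with $h\ne0$ has density at most $O(\exp(-r^{\Omega(1)}))$.

**Lemma 2.3.** For $c\ge1$ there is $r_0=\mathrm{poly}(c)$ with the following property. If $D^{\mathrm{nof}}(f^+)\le c$ and $\iota:\mathbb F_2^{r_0}\to G$ is affine, then $f(\iota(\omega))=f(\iota(0))$ for some $\omega\neq0$.

*Proof.* We have $\iota(x+y+z)=\iota(x)+\iota(y)+\iota(z)$. So otherwise there is a protocol of cost $c$ deciding whether $x+y+z=0$ in $\mathbb F_2^{r_0}$. Color $(x,y)$ by the transcript on $(x,y,x+y)$. A monochromatic corner would give the same transcript on $(x,y,x+y+h)$, which is impossible. For large enough $r_0=\mathrm{poly}(c)$, the largest color class contradicts Fact 2.2. ∎

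### 2.2 Fourier analysis

For a linear form $\gamma$ let $\hat g(\gamma)=\mathbb E_x\, g(x)(-1)^{\gamma(x)}$. Let $T_hg(x)=g(x+h)$. We use the Gowers norms $U^2,U^3$, the Gowers–Cauchy–Schwarz inequality, and two theorems.

**Fact 2.4 ([San12]; see [SS16, KM23]).** Let $A,B\subseteq G$ have density at least $2^{-d}$, let $S\subseteq G$, and let $\epsilon\in(0,1)$. Some subspace $V$ of codimension $\mathrm{poly}(d/\epsilon)$ satisfies $|\mathbb E\,1_S(A+B+V)-\mathbb E\,1_S(A+B)|\le\epsilon$.

**Fact 2.5 ([GGMT25]).** If $|g|\le1$ and $\|g\|_{U^3}\ge\eta$, then $|\mathbb E\,g\cdot(-1)^q|\ge(\eta/2)^{O(1)}$ for some quadratic $q$.

### 2.3 Quadratic varieties

A *quadratic* is a polynomial of degree at most two. Its bilinear form is $\partial q(x,y)=q(x+y)+q(x)+q(y)+q(0)$.

The *rank* of a tuple $Q=(q_1,\dots,q_k)$ on a subspace $V$, or on a coset of $V$, is the least rank of $\partial(\lambda\cdot Q)$ restricted to $V$, over $\lambda\ne0$. It is infinite if $k=0$. Passing to a subspace of codimension $j$ lowers the rank by at most $2j$.

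Suppose $Q$ has rank at least $R$ on $V$. Let $x,y$ be uniform in two cosets of $V$, and let $|u|,|v|\le1$. Lindsey's lemma gives, for $\lambda\neq0$,
$$\big|\mathbb E\,u(x)v(y)(-1)^{\lambda\cdot\partial Q(x,y)}\big|\le2^{-R/2}.\tag{1}$$
Expanding in characters, for every $t\in\mathbb F_2^k$,
$$\big|\mathbb E\,u(x)v(y)\big(2^k1[Q(x+y)=t]-1\big)\big|\le2^{k-R/2}.\tag{2}$$
Taking $u=v=1$ shows that $Q$ is equidistributed on every coset of $V$.

A *variety* is a nonempty set $\Lambda=\{s\in U:Q(s)=0\}$, together with its presentation $(U,Q)$, where $U$ is an affine subspace. Its *width* is the length of $Q$, and its *rank* is the rank of $Q$ on $U$.

A *$(k,m)$-section* of $\Lambda$ is a variety obtained by adding at most $k$ quadratic and $m$ affine equations. Redundant quadratics may be deleted from the presentation. A *$(k,m)$-tree on $\Lambda$* makes at most $k$ quadratic and $m$ linear queries on each path, so its leaves are $(k,m)$-sections.

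**Lemma 2.6 (Regularization).** At most $kR$ adaptive linear queries split a variety of width $k$ into varieties of rank at least $R$, each presented by a subtuple of the original quadratics.

*Proof.* A combination of rank less than $R$ is a function of at most $R$ linear forms on $U$. Query these forms, delete one quadratic occurring in the combination, and repeat. ∎

**Lemma 2.7 (Lifts).** Let $L:U\to\mathbb F_2^m$ be affine and surjective, with fibers parallel to $V$. Let $r\ge1$ and $\xi\in(0,1)$. Let $Q$ be a $k$-tuple of rank $R\ge2kr^2+2\log(1/\xi)+10$ on $V$, and put $\Theta=(L,Q)$. Given an affine map $\rho:\mathbb F_2^r\to\mathbb F_2^{m+k}$, call an affine map $\iota:\mathbb F_2^r\to U$ a *lift* if $\Theta\circ\iota=\rho$. Let $\Theta(s)=\rho(0)$.

1. There are $(1\pm\xi/8)|V|^r2^{-k\binom{r+1}2}$ lifts with $\iota(0)=s$.
2. For a uniform lift with $\iota(0)=s$ and any $\omega\ne0$, the point $\iota(\omega)$ is within total variation distance $\xi$ of uniform on $\Theta^{-1}(\rho(\omega))$.
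3. For an unconditioned uniform lift, the same holds for every $\omega$.

*Proof.* Write $\iota(\omega)=s+\sum_i\omega_ih_i$. The conditions on $L$ put each $h_i$ in a prescribed coset of $V$. The remaining $k\binom{r+1}2$ conditions prescribe $Q(s+h_i)$ and require $\partial Q(h_i,h_j)=0$ for $i<j$.

Count the solutions with a weight $g(s+h_1)\in[0,1]$ by expanding these conditions in characters. By (1), a character involving some $\partial Q(h_i,h_j)$ has weighted average at most $2^{-R/2}$. So does any other character involving $Q(s+h_i)$ for some $i\ge2$. Hence the weighted count, divided by $|V|^r2^{-k\binom{r+1}2}$, equals
$$\mathbb E_{h_1}\big[2^k\,1[\Theta(s+h_1)=\rho(e_1)]\,g(s+h_1)\big]\pm\xi/32 .$$
Together with (2), this proves Part 1, and Part 2 for $\omega=e_1$. A change of basis gives Part 2 in general. Part 3 follows from Part 1 with $\omega$ as the base point. ∎

## 3 Sums over cylinder intersections

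We prove Theorem 1.5 in a form that holds inside any variety of high rank. The point is that $k$ below does not depend on $k_0$.

**Theorem 3.1.** For $d\ge1$ and $\epsilon\in(0,1/10)$ there is $k=\mathrm{poly}(d/\epsilon)$, and for every $k_0$ there are $m,R_0=\mathrm{poly}(d,k_0,1/\epsilon)$, such that the following holds. Let $\Lambda$ have width at most $k_0$ and rank at least $R_0$. Let $C\subseteq G^3$ be a cylinder intersection, let $g:\Lambda\to[0,1]$, and let $\beta\in[0,1]$. If
$$\mathbb E\big[1_C(x,y,z)\,(g(x+y+z)-\beta)\ \big|\ x+y+z\in\Lambda\big]\ge2^{-d},$$
then some $(k,m)$-section $W$ of $\Lambda$ has $\mathbb E_Wg\ge\beta-6\epsilon$.

We first prove three auxiliary lemmas.

### 3.1 From cylinder intersections to rectangles

**Lemma 3.2.** For $d\ge1$ and $\epsilon\in(0,1/10)$ there are $p,d',D=\mathrm{poly}(d/\epsilon)$, with $p\ge3/\epsilon$, such that the following holds. Let $X_0,Y_0,Z_0$ be finite sets. Let $\nu:X_0\times Y_0\to[0,\infty)$ satisfy
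$$|\mathbb E(\nu-1)u(x)v(y)|\le2^{-D}\quad\text{whenever }|u|,|v|\le1.$$
Let $C\subseteq X_0\times Y_0\times Z_0$ be a cylinder intersection. Let $g$ map this product to $[0,1]$, let $\beta\in[\epsilon,1]$, and suppose $\mathbb E[\nu1_C(g-\beta)]\ge2^{-d}$.

Then for at least a $2^{-d'}$ fraction of tuples $(z_1,\dots,z_p)\in Z_0^p$ there are $B\subseteq X_0$ and $A\subseteq Y_0$, each of density at least $2^{-d'}$, with
$$\mathbb E_{x\in B,\,y\in A}\ \nu(x,y)\prod_{i=1}^pg(x,y,z_i)\ \ge\ \theta:=((1-\epsilon)\beta)^p .$$

*Proof.* Set $d_1=60d^2$ and $d_2=3d_1+4$. Let $p$ be the least even integer that is at least $2(d_2+2)/\epsilon$. Put
$$\xi=\frac1{\lceil2000/\epsilon\rceil},\quad \xi'=\frac{\xi}{4000},\quad \ell=\frac p\xi,\quad \kappa_2=\frac1{2\ell^2d_1},\quad\kappa_1=\frac{\xi'\kappa_2}{d_1}.$$

Call a bipartite graph *$(\alpha,\kappa)$-spread* if every subrectangle of relative measure $t$ has edge density at most $\alpha t^{-\kappa}$. In a graph of density at least $2^{-d_1}$, a *$\kappa$-densest rectangle* is one that maximizes (edge density)·(measure)$^\kappa$. Let $\alpha$ be its edge density. Then:

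- $\alpha$ is at least the original density;
- the rectangle has measure at least $2^{-d_1/\kappa}$;
- the graph on it is $(\alpha,\kappa)$-spread;
- every row and column in it has density at least $(1-\kappa)\alpha$.

For the last point, deleting a row of relative measure $w$ leaves edge mass at most $\alpha(1-w)^{1-\kappa}\le\alpha(1-(1-\kappa)w)$.

**Part 1: two spread graphs.** Write $1_C=a\,b\,c_0$ and $\Phi=\nu c_0(g-\beta)$, so $|\Phi|\le\nu$. Let $\sigma_z(B,A)$ be the average of $\Phi(\cdot,\cdot,z)$ over $B\times A$.

A *state* of value $\lambda$ and thickness $\delta$ is a box $X\times Y\times Z$ together with sets $B_z\subseteq X$ and $A_z\subseteq Y$ for $z\in Z$. We require these sets to have relative density at least $\delta$ and to satisfy $\sigma_z(B_z,A_z)\ge\lambda$.

The original neighborhoods in $a$ and $b$ give an initial state. Keep the $z$ with $\mathbb E_{x,y}[ab\Phi]\ge2^{-d-1}$. They have density at least $2^{-d-2}$, and the state has $\lambda=2^{-d-1}$ and $\delta=2^{-d-2}$.

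All boxes and neighborhoods below have density at least $2^{-\mathrm{poly}(d/\epsilon)}$ in the original sets, with a polynomial that does not depend on $D$. Taking $D$ large, the hypothesis on $\nu$ therefore gives:

(∗) $\sigma_z(B_z,A_z)\le2$, and a fraction $t$ of $A_z$ or of $B_z$ contributes at most $t+\lambda/100$ to this average.

We describe a step that either stops or produces a state of value $2\lambda$ and thickness $\delta\lambda^2/800$. By (∗) there are at most $d+3$ steps. Hence all values, and all densities of neighborhoods relative to the current box, stay above $2^{-d_1}$. From now on $a$ and $b$ denote the graphs with the current neighborhoods $A_z$ and $B_z$.

First keep only those $y\in A_z$ with $\sigma_z(B_z,\{y\})\ge\lambda/2$. By (∗), at least a $\lambda/4$ fraction remains. Restrict $a$ to a $\kappa_1$-densest rectangle $Y_1\times Z_1$, of density $\alpha\ge\delta\lambda/4$. We still have $\sigma_z(B_z,A_z)\ge\lambda/2$.

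Next, for $z\in Z_1$, keep only those $x\in B_z$ with $\sigma_z(\{x\},A_z)\ge\lambda/4$. At least a $\lambda/8$ fraction remains. Restrict $b$ to a $\kappa_2$-densest rectangle $X_2\times Z_2\subseteq X\times Z_1$, of density $\alpha'\ge\delta\lambda/8$. Using the lower bounds on column densities,
$$\mathbb E_{X_2\times Y_1\times Z_2}[ab\Phi]\ge\alpha\alpha'\lambda/5.\tag{3}$$

The set $Z_2$ has measure at least $2^{-d_1/\kappa_2}$ in $Z_1$. So $a$ is $((1+\xi')\alpha,\kappa_1)$-spread on $Y_1\times Z_2$. Let $Y^-\subseteq Y_1$ consist of the rows whose density in $Z_2$ is below $(1-\xi)\alpha$, and let $w$ be its measure in $Y_1$. Counting edges gives
$$1-\kappa_1\le w(1-\xi)+(1+\xi')(1-w+\kappa_1).$$
Hence $w\le4\xi'/\xi=1/1000$.

Put $A_z^-=A_z\cap Y^-$. Call $z\in Z_2$ *exceptional* if $|A_z^-|\ge\lambda|A_z|/100$ and $\sigma_z(B_z,A_z^-)\ge2\lambda$. If more than an $\alpha\alpha'\lambda/100$ fraction of $Z_2$ is exceptional, these $z$ with the sets $B_z,A_z^-$ form the new state.

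Otherwise we stop. For a nonexceptional $z$, the set $A_z^-$ contributes at most $2\lambda|A_z^-|/|A_z|+\lambda/50$ to $\sigma_z(B_z,A_z)$. Let $\mu$ denote density in $X_2$ or $Y_1$. Spreadness of $b$ and concavity give
$$\mathbb E_z[\mu(B_z)v(z)]\le\alpha'(\mathbb Ev)^{1-\kappa_2}\quad\text{for }0\le v\le1.$$
Therefore $\mathbb E_z\mu(B_z)\mu(A_z^-)\le\alpha\alpha'/500$ and $\mathbb E_z\mu(B_z)\mu(A_z)\le2\alpha\alpha'$. Including the exceptional $z$, the rows in $Y^-$ contribute at most
$$\alpha\alpha'\lambda\left(\tfrac1{250}+\tfrac1{25}+\tfrac1{50}\right)<\alpha\alpha'\lambda/10$$
to (3).

Let $Y_2=Y_1\setminus Y^-$. From now on all averages are over $X_2\times Y_2\times Z_2$. We have $\mathbb E[ab\Phi]\ge2^{-d_2}$. The graph $a$ is $((1+\xi)\alpha,\kappa_2)$-spread, and each of its rows has density at least $(1-\xi)\alpha$. The same holds for $b$ with $\alpha'$.

**Part 2: common neighborhoods are nearly uniform.** Put $\bar\alpha=(1+\xi)\alpha$. Let $t(H)$ be the homomorphism density in $a$ of a bipartite graph $H$. Fix all vertices except the endpoints of an edge $e$. The other edges then confine these endpoints to a rectangle. So spreadness and Jensen's inequality give $t(H)\le\bar\alpha\,t(H-e)^{1-\kappa_2}$. Removing the edges of $K_{2,\ell}$ one at a time, the choice of $\kappa_2$ yields $t(K_{2,\ell})\le2\bar\alpha^{2\ell}$.

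Let $\tilde a(y,z)=a(y,z)/\mathbb E_za(y,z)$, and define $\tilde b$ likewise. Put
$$K_a(y,y')=\mathbb E_z(\tilde a(y,z)-1)(\tilde a(y',z)-1).$$
Every moment of $K_a$ is nonnegative, since it is an average of squares. Thus
$$\xi^{-p}\,\mathbb EK_a^p\le\binom\ell p\mathbb EK_a^p\le\mathbb E(1+K_a)^\ell\le2\Big(\frac{1+\xi}{1-\xi}\Big)^{2\ell}\le2e^{5p}.$$
It follows that $\|K_a\|_p\le300\xi\le\epsilon/6$, and the same holds for $K_b$.

Let $g_1(x,y)=\mathbb E_z\tilde a\tilde b$, so that $g_1-1=\mathbb E_z(\tilde a-1)(\tilde b-1)$. Expand the $p$-th power and apply Cauchy–Schwarz over $(z_1,\dots,z_p)$:
$$\mathbb E(g_1-1)^p\le(\mathbb EK_a^p\cdot\mathbb EK_b^p)^{1/2}\le(\epsilon/6)^p .$$
The function $(g_1-1)^p$ is an average of products $u(x)v(y)$ bounded by $2^{\mathrm{poly}(d/\epsilon)}$. So for large $D$ we also have $\mathbb E\,\nu(g_1-1)^p\le2(\epsilon/6)^p$.

**Part 3: sampling.** Let $g_2(x,y)=\mathbb E_z\tilde a\tilde bg$. Since $\mathbb E[ab\Phi]\ge2^{-d_2}$, the set $\{g_2\ge\beta g_1\}$ has $\nu$-measure at least $2^{-d_2}$. By Part 2, the set $\{g_1<1-\epsilon/3\}$ has $\nu$-measure at most $2^{1-p}$. Hence, by the choice of $p$,
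$$\mathbb E\,\nu g_2^p\ge2^{-d_2-1}((1-\epsilon/3)\beta)^p\ge2\theta(1+\epsilon/6)^p .$$
Also $\mathbb Eg_1^p\le(1+\epsilon/6)^p$. Subtracting and expanding gives
$$\mathbb E_{z_1,\dots,z_p}\mathbb E_{x,y}\Big[\prod_i\tilde b(x,z_i)\prod_i\tilde a(y,z_i)\Big(\nu\prod_ig(x,y,z_i)-\theta\Big)\Big]\ge\theta .$$

The first two products are bounded by $2^{(d_1+1)p}$. So the inner average is at least $\theta/2$ for a $2^{-\mathrm{poly}(d/\epsilon)}$ fraction of tuples. For each such tuple, passing to level sets of the two products gives $B,A$ with
$$\mathbb E\Big[1_B1_A\Big(\nu\prod_i g-\theta\Big)\Big]\ge2^{-\mathrm{poly}(d/\epsilon)}.$$
This gives the required average. By the hypothesis on $\nu$, it also gives the required densities. ∎

### 3.2 From rectangles to subspaces

The next lemma is Fact 2.4 with multiplicative error. We keep track of which bounds depend on $\|F\|_\infty$.

**Lemma 3.3.** Let $d,e\ge1$ and $\epsilon\in(0,1)$. Let $F:G\to[0,2^e]$ have $\mathbb EF\le2$. Let $A,B$ have density at least $2^{-d}$, and suppose $\mathbb EF(A+B)\ge\theta\ge2^{-d}$. Then
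$$\mathbb EF(A'+B+V)\ge(1-\epsilon)\theta$$
for some set $A'$ of density $2^{-\mathrm{poly}(d/\epsilon)}$ and some subspace $V$ of codimension $\mathrm{poly}(d,e,1/\epsilon)$. In particular, $F$ has average at least $(1-\epsilon)\theta$ on some coset of $V$.

*Proof.* Let $H(u)=\mathbb E_{y\in B}F(u+y)$ and $S=\{H\ge(1-\epsilon/2)\theta\}$. Choose $\ell=\mathrm{poly}(d/\epsilon)$ with $2^d(1-\epsilon/2)^\ell\le\epsilon/12$.

Sample $(u,y_1,\dots,y_\ell)\in G\times B^\ell$ with probability proportional to $\prod_iF(u+y_i)$. The law of $u$ is proportional to $H^\ell$, and $\mathbb EH^\ell\ge2^{-d}\theta^\ell$. So $\Pr[u\notin S]\le\epsilon/12$.

Condition on the differences $\delta_i=y_i+y_1$. Then $y_1$ and $v=u+y_1$ are independent. The first is uniform on $A_\delta=\bigcap_i(B+\delta_i)$. The second has law proportional to $F_\delta=\prod_iT_{\delta_i}F$.

With $\mu$ denoting density, the weight of $\delta$ is proportional to $\mu(A_\delta)\,\mathbb EF_\delta$. Over uniform $\delta$, this product has mean $\mu(B)^\ell\,\mathbb EH^\ell\ge2^{-2d\ell-d}$, while $\mathbb EF_\delta$ has mean at most $2^\ell$. Put $\zeta=\epsilon2^{-2d\ell-d-\ell}/12$. Then both $\mu(A_\delta)$ and $\mathbb EF_\delta$ are at least $\zeta$, except with probability $\epsilon/6$. Fix such a $\delta$ with $\Pr[u\notin S\mid\delta]\le\epsilon/6$.

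The law of $v$ has density at most $2^{e\ell}/\zeta$. So it is a mixture of uniform distributions on sets of density at least $\zeta2^{-e\ell-1}$. One of these sets, $B'$, has $\mathbb E1_S(A_\delta+B')\ge1-\epsilon/6$. Fact 2.4 gives $V$ with $\mathbb E1_S(A_\delta+B'+V)\ge1-\epsilon/2$. Take $A'=A_\delta+v$ for the best $v\in B'$. ∎

### 3.3 From subspaces to quadratics

**Lemma 3.4.** Let $F_1,F_2:G\to[-1,1]$, and let $H\subseteq G$ have density at least $\eta$. Suppose that each $h\in H$ has a linear form $\gamma_h$ with $|\widehat{F_1\,T_hF_2}(\gamma_h)|\ge\eta$. Then there are a quadratic $q$ and a linear form $\gamma$ such that $\gamma_h=\partial q(\cdot,h)+\gamma$ for at least $(\eta/2)^{O(1)}|G|$ elements of $H$.

*Proof.* Let $\sigma(h)$ be the sign of this Fourier coefficient for $h\in H$, and $0$ elsewhere. Define
$$\Psi(s)=\mathbb E_h\,\sigma(h)F_1(s+h)(-1)^{\gamma_h(s+h)}.$$
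Then $|\Psi|\le1$, and $\langle\Psi,F\rangle=\mathbb E_h\sigma(h)\widehat{F_1\,T_hF}(\gamma_h)$ for every $F$.

Taking $F=F_2$ gives $\|\Psi\|_2\ge\eta^2$. Taking $F=\Psi$ gives
$$\eta^4\le\big(\mathbb E_h\|F_1\,T_h\Psi\|_{U^2}^4\big)^{1/4}\le\|F_1\|_{U^3}\|\Psi\|_{U^3}\le\|\Psi\|_{U^3}.$$
By Fact 2.5, $|\langle\Psi,(-1)^q\rangle|\ge\eta_1=(\eta/2)^{O(1)}$ for some quadratic $q$. Taking $F=(-1)^q$ now gives
$$\mathbb E_h1_H(h)\,\big|\widehat{F_1(-1)^q}\big(\gamma_h+\partial q(\cdot,h)\big)\big|\ge\eta_1 .$$
So this coefficient is at least $\eta_1/2$ for at least $\eta_1|G|/2$ elements of $H$. By Parseval's identity, at most $4/\eta_1^2$ frequencies have so large a coefficient. Let $\gamma$ be the most popular one. ∎

### 3.4 Proof of Theorem 3.1

We may assume $\beta>6\epsilon$. Write $\Lambda=(U,Q_0)$. By fixing the cosets of $\vec U$ that contain $x,y,z$ and translating, we may assume $U=G$. We may also take $k_0$ to be the width of $\Lambda$. Extend $g$ by zero outside $\Lambda$.

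Below, $\mathsf P$ stands for $\mathrm{poly}(d/\epsilon)$ and $\mathsf P^*$ for $\mathrm{poly}(d,k_0,1/\epsilon)$. These polynomials may change from line to line. They do not depend on $R_0$, which is chosen last.

**Step 1: rectangles for many tuples of shifts.** Take $p,d',D$ from Lemma 3.2 with parameter $d+3$, and let $r=\lceil p+d'+1\rceil$. Choose a uniform affine map $\omega\mapsto w+h(\omega)$ from $\mathbb F_2^r$ into $\Lambda$, where $h(\omega)=\sum_i\omega_ih_i$. Choose $x,z_0\in G$ and $\omega\in\mathbb F_2^r$ uniformly. Put
$$y=x+z_0+w,\qquad z=z_0+h(\omega).$$
By Lemma 2.7, $(x,y,z)$ is within distance $2^{-d-2}$ of uniform on the triples with sum in $\Lambda$. So with probability at least $2^{-d-2}$ over $\mathbf h=(h_1,\dots,h_r)$, the conditional mean of $1_C\,(g-\beta)$ is at least $2^{-d-2}$. By Part 1 of that lemma, these $\mathbf h$ have density at least $2^{-\mathsf P^*}$ in $G^r$.

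Given $\mathbf h$, the point $w$ is uniform on $\Lambda\cap L_{\mathbf h}$, where
$$L_{\mathbf h}=\{w:\ Q_0(w+h_i)=Q_0(w)\text{ for all }i\le r\}.$$
This is an affine subspace of codimension at most $rk_0$. Fix $z_0$, and the coset $X_0$ of $\vec L_{\mathbf h}$ containing $x$, without lowering the conditional mean. Set
$$Y_0=X_0+z_0+L_{\mathbf h},\qquad Z_0=\mathbb F_2^r,\qquad\nu(x,y)=2^{k_0}1[Q_0(x+y+z_0)=0].$$
By (2), Lemma 3.2 applies.

Fewer than a $2^{-d'}$ fraction of $p$-tuples in $\mathbb F_2^r$ are linearly dependent. So its conclusion holds for some independent tuple. Change the basis of $\mathbb F_2^r$ so that this tuple is $e_1,\dots,e_p$. This does not change $L_{\mathbf h}$, because $\partial Q_0(h_i,h_j)=0$ for all $i,j$. It costs at most a factor $2^{r^2}$ in the density of the tuples $\mathbf h$.

Define $F_t=1_\Lambda\prod_{i\le t}T_{h_i}g$ and $\theta=((1-\epsilon)\beta)^p$. For a set of $\mathbf h$ of density $2^{-\mathsf P^*}$, we have shown that
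$$\mathbb E\,2^{k_0}F_p(A+B)\ge\theta .$$
Here $A$ and $B$ have relative density $2^{-\mathsf P}$ in cosets of $\vec L_{\mathbf h}$ whose sum is $L_{\mathbf h}$.

**Step 2: a subspace of small relative codimension.** Apply Lemma 3.3 in $L_{\mathbf h}$ to $2^{k_0}F_p$, with error $1/2$. It gives a set $A'$ of relative density $2^{-\mathsf P}$ and a subspace $V_1$ of codimension $\mathsf P^*$.

Let $F'$ be the average of $2^{k_0}F_p$ over cosets of $V_1$. Then $\mathbb EF'(A'+B)\ge\theta/2$. Since $F_p\le1_\Lambda$, (2) gives $F'\le2$. We may therefore apply Lemma 3.3 to $F'$ with $e=1$, and the resulting codimension does not depend on $k_0$.

Since $F'$ is an average of translates of $2^{k_0}F_p$, we obtain an affine subspace $U_{\mathbf h}\subseteq L_{\mathbf h}$, of relative codimension at most $k=\mathsf P$, with
$$\mathbb E_{U_{\mathbf h}}2^{k_0}F_p\ge\theta/4 .$$
By (2), $\mathbb E_{U_{\mathbf h}}2^{k_0}F_0\le2$. So for some $1\le t\le p$,
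$$\mathbb E_{U_{\mathbf h}}F_t\ge(\theta/8)^{1/p}\,\mathbb E_{U_{\mathbf h}}F_{t-1}\ge(\beta-2\epsilon)\,\mathbb E_{U_{\mathbf h}}F_{t-1}.$$

By averaging, fix $t$ and all $h_i$ with $i\ne t$, leaving a set $H$ of density $2^{-\mathsf P^*}$ of values $h=h_t$. The function $F_{t-1}$ is now fixed. Write $U_h$ for $U_{\mathbf h}$, and put
$$\beta'=\beta-3\epsilon,\qquad F=g-\beta'1_\Lambda,\qquad\psi_h=F_{t-1}\,T_hF .$$
If $w\in U_h\cap\Lambda$ then $w+h\in\Lambda$. Therefore, for all $h\in H$,
$$\mathbb E_{U_h}\psi_h\ge\tau:=\epsilon2^{-k_0}\theta/4 .$$

**Step 3: the subspace depends affinely on the shift.** Let $\Gamma_0$ be the span of the forms $\partial q(\cdot,h_i)$ with $q\in Q_0$ and $i\neq t$. Let $\Gamma_h$ be the span of the forms $\partial q(\cdot,h)$ with $q\in Q_0$. Then $U_h^\perp$ contains $\Gamma_0+\Gamma_h$ with quotient of dimension at most $k$. Its dimension is at most $\ell=rk_0+k$.

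The average $\mathbb E_{U_h}\psi_h$ is a signed sum of the coefficients $\widehat{\psi_h}(\gamma)$ over $\gamma\in U_h^\perp$. Call $\gamma\in U_h^\perp$ *large* if $|\widehat{\psi_h}(\gamma)|\ge\tau2^{-\ell-1}$. Define $U_h'\supseteq U_h$ by keeping only the equations in the span of $\Gamma_0$, $\Gamma_h$ and the large forms. Then $\mathbb E_{U_h'}\psi_h\ge\tau/2$. Moreover,
$$U_h'^\perp=\Gamma_0+\Gamma_h+\mathrm{span}(\gamma_{1,h},\dots,\gamma_{k,h}),$$
where each $\gamma_{j,h}$ is large and repetitions are allowed.

For each $j$, apply Lemma 3.4 repeatedly to the part of $H$ not yet covered. This gives $2^{\mathsf P^*}$ pairs $(q,\gamma)$ such that $\gamma_{j,h}=\partial q(\cdot,h)+\gamma$ for one of them, for all but $|H|/2k$ elements of $H$. By the pigeonhole principle there are fixed pairs $(q_j,\gamma_j)$ and a set $H'\subseteq H$ of density $2^{-\mathsf P^*}$ with
$$\gamma_{j,h}=\partial q_j(\cdot,h)+\gamma_j\qquad\text{for all }j\le k\text{ and }h\in H'.$$

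**Step 4: the variety.** We now have
$$\mathbb E_{w,h}\big[1_{H'}(h)\,F_{t-1}(w)\,1[w\in U'_h]\,F(w+h)\big]\ge2^{-\mathsf P^*}.$$
Let $Q=(Q_0,q_1,\dots,q_k)$. Partition the points $w$ by the values of $\Gamma_0$, of the $\gamma_j$ and of $Q$. Partition the points $h$ by $Q(h)$ and by the right-hand sides of the equations defining $U_h'$.

On each pair of classes, the condition $w\in U_h'$ either always fails or prescribes $\partial Q(w,h)$. In the latter case it is equivalent to prescribing $Q(w+h)$. Take the best pair of classes and a level set of $F_{t-1}$. We obtain sets $A,B$ and a fiber $S$ of $Q$ with
$$\mathbb E_{w,h}\big[1_A(w)1_B(h)\,(1_SF)(w+h)\big]\ge\tau'=2^{-\mathsf P^*}.$$
Since $F$ vanishes outside $\Lambda$, we have $S\subseteq\Lambda$.

Regularize $S$ to a rank $R$ chosen below. The linear queries partition $G$ into affine subspaces $U_1$. Split the pairs with $w+h\in U_1$ into products of two cosets of $\vec U_1$. On some such product, the conditional version of the last average is still at least $\tau'$.

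Restrict $A$ and $B$ to these cosets. They have relative density at least $\tau'$. The set $S\cap U_1$ has some width $k'\le k_0+k$ and rank at least $R$. For large $R$, (2) gives $\mathbb E\,2^{k'}1_S(A+B)\ge1-\epsilon$. Hence
$$\mathbb E\,2^{k'}(1_Sg)(A+B)\ge(1-\epsilon)\beta'.$$

Lemma 3.3 gives an affine subspace $U_2\subseteq U_1$ with $\mathbb E_{U_2}2^{k'}1_Sg\ge(1-\epsilon)^2\beta'$. Its relative codimension is $\mathsf P^*$, independently of $R$. So we can choose $R=\mathsf P^*$ large enough that (2) also gives $\mathbb E_{U_2}2^{k'}1_S\le1+\epsilon$.

The set $W=S\cap U_2$ is a $(k,\mathsf P^*)$-section of $\Lambda$, and
$$\mathbb E_Wg\ge\beta'(1-\epsilon)^2/(1+\epsilon)\ge\beta-6\epsilon.\qquad∎$$

*Proof of Theorem 1.5.* Let $\mu$ be the law of the sum, and take $\Lambda=G$. Given $g:G\to[0,1]$ with $\mathbb E_\mu g>\epsilon/7$, apply Theorem 3.1 with error $\epsilon/7$, with $\beta=\mathbb E_\mu g-\epsilon/7$, and with $d+\log(7/\epsilon)$ in place of $d$. It follows that every $g:G\to[0,1]$ has a section $W$ with $\mathbb E_Wg\ge\mathbb E_\mu g-\epsilon$. By the minimax theorem, one mixture of sections satisfies this for all $g$ simultaneously. ∎

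## 4 Quadratic queries over the uniform distribution

Fix a deterministic protocol of cost at most $c\ge1$. Let $\phi(s)$ be its acceptance probability on a uniform triple with sum $s$. For a tree $T$ on $\Lambda$, let $\phi_T(s)$ be the average of $\phi$ over the leaf containing $s$.

**Theorem 4.1.** For $d\ge1$ and $\epsilon\in(0,1)$ there is $k_1=\mathrm{poly}(c,d,1/\epsilon)$, and for every $k_0$ there are $m_1,R_1=\mathrm{poly}(c,d,k_0,1/\epsilon)$, such that the following holds. On every variety $\Lambda$ of width at most $k_0$ and rank at least $R_1$, some $(k_1,m_1)$-tree $T$ satisfies
$$\mathbb E_\Lambda(\phi-\phi_T)^2\le\epsilon\,\mathbb E_\Lambda\phi+2^{-d}.$$

We first show that $\phi$ cannot be unusually large on many independent sections.

A *probe* is a pair $(L,P)$, where $L$ is a tuple of affine functions and $P$ is a tuple of quadratics. It is *high* at $\Lambda=(U,Q)$ if the set $W=\{s\in\Lambda:L(s)=0,\ P(s)=0\}$ is nonempty and $\mathbb E_W\phi>\mathbb E_\Lambda\phi+\epsilon$.

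A list of probes $(L_i,P_i)$ is *$R$-free* at $\Lambda$ if two conditions hold:

- the linear parts of all functions in the $L_i$ are independent on $\vec U$;
- the tuple $(Q,P_1,P_2,\dots)$ has rank at least $R$ on their common kernel in $\vec U$.

A sublist of an $R$-free list is $R$-free.

**Lemma 4.2.** There is $N=O(c^2/\epsilon^4)$ with the following property. Suppose $\Lambda$ and a list of $N$ probes involve at most $K$ quadratics in total, and $R\ge18KN^2+2\log(1/\epsilon)+20$. If the list is $R$-free, then not all of its probes are high.

*Proof.* Suppose all are high. We construct a protocol for the problem in Fact 2.1.

Let $E_i$ be the target space of $(L_i,P_i)$. Using public coins, choose $\rho_{i,j,b}\in E_i$ for $j\in\{1,2,3\}$ and $b\in\{0,1\}$, uniformly subject to
$$\rho_{i,1,1}+\rho_{i,2,1}+\rho_{i,3,1}=0 .$$
Define an affine map $\rho$ on $\mathbb F_2^{3N}$ as follows. Its $E_i$-coordinate at $(u,v,w)$ is $\rho_{i,1,u_i}+\rho_{i,2,v_i}+\rho_{i,3,w_i}$, and its $Q$-coordinate is zero. For a fixed input, the $E_i$-coordinates are independent. The $i$-th is zero if $u_i=v_i=w_i=1$ and is uniform otherwise.

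Publicly choose a uniform lift $\iota$ of $\rho$, and uniform $t_1,t_2\in G$. The players run the given protocol on
$$x=\iota(u,0,0)+t_1,\qquad y=\iota(0,v,0)+t_2,\qquad z=\iota(0,0,w)+t_1+t_2 .$$
Each player can compute the two inputs she needs. Given $\iota$, the triple is uniform among those with sum $\iota(u,v,w)$.

Apply Lemma 2.7 with $\xi=\epsilon/16$, and use (2) to compare the sizes of the fibers. If there is no intersection, the sum is within distance $\epsilon/4$ of uniform on $\Lambda$. If the intersection is at $i$, it is within distance $\epsilon/4$ of uniform on the $i$-th section.

So the acceptance probability is at most $\mathbb E_\Lambda\phi+\epsilon/4$ in the first case and at least $\mathbb E_\Lambda\phi+3\epsilon/4$ in the second. After $O(1/\epsilon^2)$ repetitions, Fact 2.1 gives $\sqrt N=O(c/\epsilon^2)$. This is a contradiction for a suitable $N$. ∎

**Lemma 4.3.** Let $\Lambda$ have width at most $k_0$, and let $k,m\ge1$. There is a random $(k_1,m_1)$-tree $T$ on $\Lambda$, with $k_1=\mathrm{poly}(c,k,1/\epsilon)$ and $m_1=\mathrm{poly}(c,k,k_0,m,1/\epsilon)$, such that $\psi=\mathbb E_T\phi_T$ satisfies
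$$\mathbb E_W\phi\le\mathbb E_W\psi+3\epsilon$$
for every $(k,m)$-section $W$ of $\Lambda$.

*Proof.* Take $N$ from Lemma 4.2, and put $J=\lceil k/\epsilon\rceil$ and $K=k_0+(J+1)Nk$. Let $R$ be the least integer allowed by that lemma. Put $M=m+kR$ and $b=\lceil M/\epsilon\rceil$. We consider only probes with at most $M$ affine functions and at most $k$ quadratics.

**The tree.** First regularize $\Lambda$ to rank $R$. Then run $J$ phases, whose numbers of rounds are independent and uniform in $\{1,\dots,b\}$. A round at a node $\Lambda'=(U,Q)$ proceeds as follows.

1. By a fixed rule, choose a maximal $R$-free list of high probes. It has fewer than $N$ members. Let $P$ be the tuple of its quadratics. Let $V'\le\vec U$ be the common kernel of the linear parts of its affine functions.
2. Consider all combinations $q$ of $(Q,P)$ of rank less than $R+2M$ on $V'$. Let $V''\le V'$ be the intersection of the radicals of the forms $\partial q|_{V'}$. It suffices to intersect over a basis chosen among these $q$, so $V''$ has codimension at most $K(R+2M)$ in $V'$.
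3. Query the coset of $V''$ containing the input. In the last round of a phase, and only then, also query $P$. Regularize to rank $R$.

Choose $j\in\{1,\dots,J\}$ uniformly, and stop the tree just before the last round of phase $j$. The tree makes at most $JNk$ quadratic queries and $\mathrm{poly}(c,k,k_0,m,1/\epsilon)$ linear queries.

**Progress.** We claim that in each round, every high probe $(L',P')$ has one of two types.

(a) The linear parts of $L'$ are dependent on $V''$.

(b) Condition (a) fails, and some combination $q$ of $(Q,P,P')$ that involves $P'$ has rank less than $R$ on $V'\cap\ker L'$.

Here $\ker L'$ is the kernel of the linear part. Suppose (a) fails. Then $L'$ is independent on $V'$, and $V'=V''+(V'\cap\ker L')$. By maximality of the list, some nontrivial combination $q$ has rank less than $R$ on $V'\cap\ker L'$.

Suppose $q$ does not involve $P'$. Its rank on $V'$ is less than $R+2M$, so $V''$ lies in its radical. Its rank on $V'$ therefore equals its rank on $V'\cap\ker L'$. This contradicts freeness and proves the claim.

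**Analysis.** Fix $W$. For each $s\in W$ we maintain a probe $(L',P')$, starting with the one that defines $W$. Its zero set in the current node is the *piece* of $s$. We update the probe after a round in two cases.

- If it was high of type (a), one equation of $L'$ is implied by the others on the new node. Delete it.
- If it was high of type (b) and the round ended a phase, then $(Q,P)$ is constant on the new node. On the affine hull given by the new $U$ and $L'=0$, the combination $q$ is a function of at most $R$ linear forms. Add equations to $L'$ fixing these forms at their values on $s$. One equation of $P'$ is now redundant. Delete it.

At all times the pieces partition $W$. There are at most $k$ updates of the second kind. So at most $M$ affine equations are ever introduced, and there are at most $M$ updates of the first kind.

Fix $s$ and consider its probe at the stopping time. Given $j$ and the earlier phase lengths, the state before the $i$-th round of phase $j$ does not depend on the length of that phase, provided this length is at least $i$. So the probe is high of type (a) with probability at most $M/b\le\epsilon$. At most $k$ phases end with type (b), so this type has probability at most $k/J\le\epsilon$.

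Thus, with probability at least $1-2\epsilon$, the average of $\phi$ over the piece of $s$ is at most $\phi_T(s)+\epsilon$. Averaging over $s\in W$ and $T$ proves the lemma. ∎

*Proof of Theorem 4.1.* We may assume $\epsilon\le1/16$. Take $k,m,R_0$ from Theorem 3.1 with parameter $c+d+1$, and put $R_1=R_0$. Take $\psi$ from Lemma 4.3.

The function $g=(1+\phi-\psi)/2$ has average at most $1/2+3\epsilon/2$ on every $(k,m)$-section. Put $\beta=1/2+8\epsilon$. By Theorem 3.1, every cylinder intersection $C$ satisfies
$$\mathbb E[1_C\,(g-\beta)\mid x+y+z\in\Lambda]<2^{-c-d-1}.$$
Summing over the accepting transcripts gives $\mathbb E_\Lambda\phi(g-\beta)\le2^{-d-1}$. Equivalently,
$$\mathbb E_\Lambda\phi(\phi-\psi)\le16\epsilon\,\mathbb E_\Lambda\phi+2^{-d}.$$
The left side equals $\mathbb E_T\mathbb E_\Lambda(\phi-\phi_T)^2$. Fix the best $T$ and rescale $\epsilon$. ∎

*Proof of Theorem 1.4.* Fix the coins so that $\mathbb E|f-\phi|\le\delta$. Theorem 4.1 with $\Lambda=G$ gives a tree of depth $\mathrm{poly}(c/\epsilon)$ with $\mathbb E(\phi-\phi_T)^2\le\epsilon^2$. Label each leaf by the majority value of $f$ on it. The error is at most $\mathbb E|f-\phi_T|\le\delta+\epsilon$. ∎

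## 5 Deterministic protocols

Suppose the protocol computes $f^+$ exactly, so that $\phi=f$. Let $r_0=\mathrm{poly}(c)$ be as in Lemma 2.3.

**Lemma 5.1.** Every variety of width at most $k_0$ has a $(\mathrm{poly}(c),\mathrm{poly}(c,k_0))$-section on which $f$ is constant.

*Proof.* Let $\Lambda$ have width $k'$ and rank at least a sufficiently large $\mathrm{poly}(c,k')$. Put $\delta=\mathbb E_\Lambda f$. We make two observations.

*Either $\delta=0$ or $\delta\ge2^{-r_0-1}$.* Suppose $s\in\Lambda$ and $f(s)=1$. Choose a uniform affine map $\iota:\mathbb F_2^{r_0}\to\Lambda$ with $\iota(0)=s$. By Lemma 2.3, $f(\iota(\omega))=1$ for some $\omega\ne0$. Part 2 of Lemma 2.7 and a union bound give $1\le2^{r_0}(\delta+2^{-r_0-1})$.

*If $0<\delta\le1/2$, then $f$ has density at most $\delta/2$ on some $(\mathrm{poly}(c),\mathrm{poly}(c,k'))$-section.* Apply Theorem 4.1 with $\epsilon=1/32$ and $d=r_0+6$. It gives
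$$\mathbb E_\Lambda f_T(1-f_T)=\mathbb E_\Lambda(f-f_T)^2\le\delta/16 .$$
Hence $\mathbb E_\Lambda\big[f_T\,1[f_T\le1/2]\big]\le\delta/8$, and $\Pr_\Lambda[f_T>1/2]\le\delta+\delta/8\le3/4$. So some leaf has density at most $\delta/2$.

Now regularize the given variety and take any part. Replace $f$ by $1-f$ if necessary, so that its density there is at most $1/2$. Apply the second observation repeatedly. After each application, regularize and keep a part of at most average density. By the first observation, the density reaches zero within $r_0+1$ steps. Each step adds $\mathrm{poly}(c)$ quadratics, so all widths are at most $k_0+\mathrm{poly}(c)$. ∎

The next lemma moves the whole current node of a tree into a constant section by a single translation.

**Lemma 5.2.** Let $W$ be a variety of width at most $k_0$. There is a $(\mathrm{poly}(c),\mathrm{poly}(c,k_0))$-tree on $W$, and a set $M\subseteq W$ on which $f$ is constant, such that every leaf $W'$ satisfies $W'+t\subseteq M$ for some $t\in G$.

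*Proof.* Take a constant section from Lemma 5.1, and let $K=k_0+\mathrm{poly}(c)$ bound its width. Regularize it to rank $r=3K+2$, and let $M=(U,Q)$ be one of the parts. Each quadratic in $Q$ is either a defining quadratic of $W$ or one of $\mathrm{poly}(c)$ new ones.

Choose $h_1,\dots,h_r\in\vec U$ uniformly, and let $H$ be their span. For a nontrivial combination $q$ of $Q$,
$$\mathbb E\,2^{-\mathrm{rank}(\partial q|_H)}=\mathbb E_{\omega,\omega'}\mathbb E_{h}(-1)^{\partial q(h(\omega),h(\omega'))}\le3\cdot2^{-r}+2^{-r}=2^{-3K}.$$
Summing over $q$, we can fix $H$ on which $Q$ has rank greater than $2K$. By (2), $Q$ has a zero on every coset of $H$.

On input $s\in W$, query the coset of $\vec U$ containing $s$. Fix a vector $h_0$ that translates this coset to $U$. Then query the new quadratics and the linear forms $\partial Q(s,h_i)$ for $0\le i\le r$.

The answers determine $Q(s+t)$ for every $t\in h_0+H$, and at least one of these values is zero. The corresponding $t$ moves the whole leaf into $M$. ∎

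*Proof of Theorem 1.3.* Starting from $W_0=G$, apply Lemma 5.2 to the current node $2r_0$ times. All widths remain $\mathrm{poly}(c)$, so the resulting tree has depth $\mathrm{poly}(c)$. Along each path we obtain nodes $W_0\supseteq W_1\supseteq\dots\supseteq W_{2r_0}$, sets $M_i$ on which $f$ is constant, and vectors $t_i$ with
$$W_i+t_i\subseteq M_i\subseteq W_{i-1}.$$

We claim that $f$ is constant on $W_{2r_0}$. Suppose not. Choose indices $i_1<\dots<i_{r_0}$ such that $f$ takes the same value $b$ on all the sets $M_{i_j}$. Choose $s\in W_{2r_0}$ with $f(s)\neq b$, and define
$$\iota(\omega)=s+\sum_j\omega_jt_{i_j}.$$

For $\omega\ne0$, add the shifts in decreasing order of index. Before $t_i$ is added, the point lies in $W_i$. Afterwards it lies in $M_i\subseteq W_{i-1}$. So $\iota(\omega)\in M_{i_j}$ for the least $j$ with $\omega_j=1$. Thus $f(\iota(\omega))=b\ne f(\iota(0))$ for all $\omega\ne0$, contradicting Lemma 2.3.

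Hence the tree computes $f$. ∎

## 6 Applications

### 6.1 $\mathbb F_2$-degree

For two players, deterministic communication is bounded below in terms of $\mathbb F_2$-degree through Fourier sparsity [BC99]. We obtain a polynomial version for three players.

**Corollary 6.1.** Every $f:\mathbb F_2^n\to\{0,1\}$ satisfies $D^{\mathrm{nof}}(f^+)\ge(\deg_2(f)/2)^{1/\kappa}-2$. In particular, every $f$ with an odd number of ones requires $n^{\Omega(1)}$ bits.

*Proof.* The indicator of a leaf at depth $k$ has degree at most $2k$, and $f$ is the sum of the indicators of its accepting leaves. Apply Theorem 1.3. A function with an odd number of ones has degree $n$. ∎

### 6.2 A quadratic Bogolyubov lemma

For $A\subseteq G$, let $\Sigma(A)$ be the set of points $a+x+y+z$ such that
$$a,\ a+x,\ a+y,\ a+z,\ a+x+y,\ a+x+z,\ a+y+z\ \in A .$$
On such a point, every quadratic equals the sum of its values on these seven elements of $A$.

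**Corollary 6.2.** If $A$ has density $\alpha\le1/2$ and $\epsilon\in(0,1/2)$, then $\Sigma(A)$ contains a $1-\epsilon$ fraction of a nonempty set cut out by $\mathrm{poly}(\log(1/\alpha)/\epsilon)$ quadratic equations.

*Proof.* We have $\|1_A\|_{U^3}^8\ge\alpha^8$. So for some $a\in A$, the triples $(x,y,z)$ satisfying the conditions above have density at least $\alpha^7$. They form a cylinder intersection whose sums lie in $\Sigma(A)+a$. By Theorem 1.5, some set in the mixture has at least a $1-\epsilon$ fraction of its points in $\Sigma(A)+a$. Translate it by $a$. ∎

## 7 Towards more players

With $k$ players, any polynomial of degree $k-1$ in $x_1+\dots+x_k$ can be evaluated with $k$ bits. So can any nonclassical polynomial of that degree, up to a factor depending on $k$. It is natural to ask whether, for each fixed $k$, decision trees with such queries characterize deterministic protocols up to a polynomial. The answer is yes for $k=2$ by [HHL18], and for $k=3$ by Theorem 1.3. We leave $k\ge4$ open.
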